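# The Order of Convex Approximation Required for Operator Constraints of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem with $m$ equality constraints, Halkin's separation theorem requires an $(m+1)$-convex approximation to the operator constraint. We show that, for constraint sets of finite type, the required order is bounded by a measure of nonconvexity of the set. Finite type is a boundedness condition on the homology of convex sections; it holds for semialgebraic sets and for finite unions of closed convex sets. If a set of finite type has sections with no homology above degree $q$, then order $q+3$ suffices for every $m$. For a union of $N\ge2$ closed convex sets, order $N$ suffices. The exact orders for these two classes are $\min(m+1,q+3)$ and $\min(m+1,N)$, and finite type cannot be omitted. The theorem extends to products of such constraints and, in finite dimension, to their intersections.

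## 1. Introduction

Halkin (Ref. 1) extended the formalism of Dubovitskii and Milyutin (Ref. 2) to problems with $m$ equality constraints and one operator constraint $x\in S$. His hypothesis on $S$, which comes from Refs. 3–4, is that every simplex with at most $m+1$ vertices in a convex set $\Omega$ can be shrunk toward the origin and pushed continuously into $S$ with small relative error. The number $m+1$ is what Brouwer's theorem needs in $R^m$.

Must this number really grow with $m$? For an arbitrary set, it must. We prove that, under a finiteness assumption, it stops growing at a value determined by the nonconvexity of $S$, and we find that value. For instance, segments are enough for a union of two closed convex sets in any normed space. Tetrahedra are enough for a set given by one polynomial inequality whose Hessian never has two negative eigenvalues.

Later theories based on set separation, such as tents and approximating multicones (Refs. 5–7), also start from a parametrization whose dimension is at least the number of equations to be solved. Clarke's tangent cone needs no parametrization, but it cannot replace these cones in the topological separation theorem (Ref. 8). We know of no earlier bound on the order which is independent of $m$ for a comparable class of nonconvex sets.

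The difficulty is that the approximations of different simplices are unrelated. They need not agree on common faces, and they need not occur at the same scale. We assemble them into cycles by a counting argument in finite homology groups. Counting of this kind is used in Helly-type problems by Goaoc, Paták, Patáková, Tancer, and Wagner (Ref. 9), and on grids by Goaoc, Holmsen, and Patáková (Ref. 10). The passage from hyperplane sections to the whole space is suggested by the Lefschetz hyperplane theorem (Ref. 11).

## 2. Problem Statement and Theorems

Let $X$ be a real normed space, and let $S,\Omega\subset X$. A *simplex* is the convex hull of finitely many affinely independent points. A finite family of sets $\Omega_i\subset X$ is *separated* if there are continuous linear functionals $\omega_i$, not all zero, with $\sum\omega_i=0$ and $\omega_i\ge0$ on $\Omega_i$. The first three definitions restate those of Ref. 1.

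**Definition 2.1.** An open convex set $\Omega$ with $0\in\bar\Omega$ is an *interior convex approximation* to $S$ if each $\bar x\in\Omega$ admits an $\eta>0$ such that $\epsilon x\in S$ for $|x-\bar x|<\eta$ and $0<\epsilon<\eta$.

**Definition 2.2.** The kernel $\Omega$ of a nonzero continuous linear functional $h$ is a *tangent approximation* to $S$ if $S$ contains the zeros of a continuous real function $\varphi$, defined on a ball about $0$, such that for every $\bar x\in X$
$$\varphi(\epsilon x)/\epsilon-h(x)\to0\qquad\text{as }\epsilon\downarrow0,\ x\to\bar x .$$

**Definition 2.3.** A convex set $\Omega$ with $0\in\bar\Omega$ is a *$k$-convex approximation* to $S$ if, for every simplex $\Delta\subset\Omega$ with at most $k$ vertices and every $\sigma>0$, there are an $\epsilon\in(0,\sigma)$ and a continuous $\zeta:\Delta\to S$ with $|\zeta(x)/\epsilon-x|\le\sigma$ on $\Delta$. We call $k$ the *order*.

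Homology will be singular homology with coefficients in $Z/2$. For its standard properties, see Ref. 12.

**Definition 2.4.** Let $\mathcal C_1$ consist of the open balls and open half-spaces of $X$. Let $\mathcal C_{r+1}$ consist of the sets $C\cap C'$ and $\operatorname{co}(C\cup C')$ with $C,C'\in\mathcal C_r$. The members of these increasing classes are open convex sets, called *test sets*. In $R^n$, they are formed with Euclidean balls.

**Definition 2.5.** The set $S$ is of *finite type* if, for each $r$, the total dimension of $H_*(S\cap C)$ is bounded as $C$ ranges over $\mathcal C_r$. It has *index at most $q$*, where $q\ge0$, if $H_i(S\cap C)=0$ for all test sets $C$ and all $i>q$.

Consider sets $S_i,\Omega_i\subset X$, $-\mu\le i\le m+1$, where $\mu,m\ge0$, under the following assumptions.

- **(A1)** The intersection of all the $S_i$ is empty.
- **(A2)** For $i\le0$, $\Omega_i$ is an interior convex approximation to $S_i$.
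- **(A3)** For $1\le i\le m$, $\Omega_i$ is a tangent approximation to $S_i$.

Halkin's theorem says that the $\Omega_i$ are separated if $\Omega_{m+1}$ is an $(m+1)$-convex approximation to $S_{m+1}$.

**Theorem 2.1.** Assume (A1)–(A3), with $m$ arbitrary. The family $\{\Omega_i\}$ is separated if the pair $(S,\Omega)=(S_{m+1},\Omega_{m+1})$ satisfies one of these conditions:

(a) $S$ is of finite type and has index at most $q$, and $\Omega$ is a $(q+3)$-convex approximation to $S$;

(b) $S$ is a union of $N\ge2$ closed convex sets, and $\Omega$ is an $N$-convex approximation to $S$.

A pair satisfying (a) or (b), for some $q$ or $N$, will be called *admissible*. Admissible pairs can be combined without raising their orders.

**Theorem 2.2.** (i) Assume (A1)–(A3). Suppose that
$$X=X_0\times\dots\times X_p,\quad S_{m+1}=L_0\times\dots\times L_p,\quad \Omega_{m+1}=M_0\times\dots\times M_p,$$
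where $M_0$ is an $(m+1)$-convex approximation to an arbitrary set $L_0$ and $(L_j,M_j)$ is admissible for $j\ge1$. Then $\{\Omega_i\}$ is separated.

(ii) Let $X$ be finite dimensional, and let the sets $S_i,\Omega_i$, $-\mu\le i\le m+p$, satisfy (A1)–(A3). If $p\ge1$ and $(S_i,\Omega_i)$ is admissible for every $i>m$, then $\{\Omega_i\}$ is separated.

Part (ii) fails for arbitrary sets, whatever the orders. Indeed, the union of the intervals $[1/(2j+1)!,\,1/(2j)!)$, $j\ge1$, and its complement in $(0,1)$ both have $(0,\infty)$ as an approximation of every order.

**Theorem 2.3.** Let $m\ge1$, $q\ge0$, and $N\ge2$. In each case below, there are finite-dimensional data satisfying (A1)–(A3) such that $S_{m+1}$ is closed, $\Omega_{m+1}$ is a $k$-convex approximation to it, and $\{\Omega_i\}$ is not separated:

(a) $S_{m+1}$ is semialgebraic, of index at most $q$, and $k=\min(m,q+2)$;

(b) $S_{m+1}$ is a union of $N$ closed convex sets, and $k=\min(m,N-1)$;

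(c) $S_{m+1}$ has index $0$, and $k=m$.

Together with Halkin's theorem, these results show that the least sufficient orders for the two classes in Theorem 2.1 are exactly $\min(m+1,q+3)$ and $\min(m+1,N)$. By case (c), a bound on the index gives no improvement on $m+1$ without finite type.

## 3. Properties of Sets of Finite Type

**Lemma 3.1.** Let $S$ be the union of nonempty closed convex sets $A_1,\dots,A_N$, $N\ge2$, and let $S_*=\bigcap A_i$. There is a continuous map $\theta$ on $S\setminus S_*$ such that, for every open convex set $C$:

(i) $\dim H_*(S\cap C)\le2^N$, and $H_i(S\cap C)=0$ for $i\ge N-1$;

(ii) if $C$ meets $S_*$, then $S\cap C$ is contractible;

(iii) if $C$ misses $S_*$, then $\theta_*$ is injective on $H_{N-2}(S\cap C)$.

In particular, $S$ is of finite type and has index at most $N-2$.

**Proof.** If $C$ meets $S_*$, then $S\cap C$ is star-shaped. Suppose that it does not.

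Nonempty convex subsets of a normed space are absolute retracts. A union of two closed absolute neighborhood retracts whose intersection is such a retract is again one (Ref. 13). The Mayer–Vietoris sequences therefore hold for the relatively closed cover $\{A_i\cap C\}$ of $S\cap C$. Since the nonempty intersections are contractible, $H_*(S\cap C)$ is the homology of the nerve, and this identification is natural for maps preserving the covers. The nerve is a subcomplex of the boundary $\Sigma$ of the standard simplex in $R^N$. This gives (i).

Let $\theta(x)\in\Sigma$ have coordinates proportional to the distances from $x$ to the sets $A_i$. Then $\theta$ sends $A_i\cap C$ into the facet where the $i$th coordinate vanishes. The nerve of these facets is again $\Sigma$. Hence $\theta_*$ is induced by the inclusion of a subcomplex in $\Sigma$, and such a map is injective in the top degree $N-2$. ∎

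**Lemma 3.2.** Let $X'$ be a normed space, let $\hat C\subset X'\times X$ be open and convex, and let $C$ be its projection on $X$. For any $S\subset X$, the projection $(X'\times S)\cap\hat C\to S\cap C$ is a homotopy equivalence.

**Proof.** The map $\hat C\to C$ has convex fibers and local sections with constant $X'$-component. A partition of unity gives a global continuous section. Contract each fiber linearly to that section. ∎

The next lemma supplies examples. The Morse-theoretic argument in it is that of Andreotti and Frankel (Ref. 11).

**Lemma 3.3.** Every semialgebraic set $S\subset R^n$ is of finite type. It has index at most $q$ in either of these cases:

(i) $S=\{x:f_j(x)\le0\text{ for all }j\}$, where the $f_j$ are finitely many polynomials and every matrix $\sum\lambda_jf_j''(x)$ with $\lambda_j\ge0$ has at most $q$ negative eigenvalues;

(ii) $S$ is closed and meets each fiber of some linear map $A:R^n\to R^{q+1}$ in a convex set.

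**Proof.** For fixed $r$, the sets $S\cap C$, $C\in\mathcal C_r$, form a semialgebraic family. By Hardt's triviality theorem, such a family has finitely many topological types, and each has finite-dimensional homology (Ref. 14, Chapter 9).

A cycle in $S\cap C$ lies in $K=S\cap P$ for some compact convex polytope $P\subset C$. In both cases $K$ is compact and semialgebraic, hence triangulable. It suffices to show that $H_i(K)=0$ for $i>q$.

In case (i), add the affine inequalities of $P$ to the list $f_j$. For small $\delta>0$, the set $K$ is a retract of the bounded open set $V=\{x:f_j(x)<\delta\text{ for all }j\}$. The function
$$|x|^2-\sum\log(\delta-f_j(x))$$
has compact sublevel sets in $V$, and its Hessian has at most $q$ nonpositive eigenvalues. After addition of a generic linear function, it is a Morse function. Thus $V$ has the homotopy type of a complex of dimension at most $q$.

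In case (ii), the map $K\to A(K)$ has compact convex fibers. By the Vietoris–Begle theorem, $K$ has the homology of $A(K)$. A compact triangulable subset of $R^{q+1}$ has no homology above degree $q$. ∎

## 4. Some Consequences of the Mayer–Vietoris Theorem

In this section and the next, $R^d$ has the maximum norm, and $E_\rho=\{y:|y|>\rho\}$. A *polyhedron with $r$ faces* is an intersection of $r$ open half-spaces; for $r=0$ it is $R^d$. Given a continuous map $g:Y\to R^d$, write $Y[A]=g^{-1}(A)$.

A class in $H_d(Y,Y[E_\rho])$ is *essential* if $g$ sends it to the generator of $H_d(R^d,R^d\setminus0)$. When such a class exists, $g$ is *$\rho$-essential*. This property persists when $\rho$ is decreased. A *$\sigma$-lift* of a simplex $\Delta\subset R^d$ is a continuous $\zeta:\Delta\to Y$ with $|g(\zeta(y))-y|<\sigma$ on $\Delta$.

Let $k\ge2$, and let $\beta$ be a nondecreasing function on the nonnegative integers. We say that $g$ is of *class $(k,\beta)$* if there are a set $Y_*\subset Y$ and a continuous map $\theta$ on $Y\setminus Y_*$ such that, for every $r$ and every polyhedron $P$ with $r$ faces:

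- **(G1)** $\dim H_*(Y[P])\le\beta(r)$, and $H_i(Y[P])=0$ for $i\ge k-1$;
- **(G2)** if $Y[P]$ meets $Y_*$, it is contractible;
- **(G3)** if $Y[P]$ misses $Y_*$, then $\theta_*$ is injective on $H_{k-2}(Y[P])$.

If all the groups $H_{k-2}(Y[P])$ vanish, then (G2) and (G3) hold with $Y_*=\emptyset$ and $\theta$ constant. By (G1) and the Mayer–Vietoris theorem, a union $A$ of $l$ polyhedra with at most $r$ faces each satisfies
$$\dim H_*(Y[A])\le2^l\beta(lr).\tag{1}$$

Let $n\ge1$, and write the points of $R^{n+1}$ as $y=(v,z)$ with $v\in R^n$. For $t\in R^n$, put $a_t(y)=z+t\cdot v$. A *box* $Q\subset R^n$ is a product of compact intervals, some of which may be points. Given $\rho',\delta>0$, put
$$G=\{y:|v|>\rho'\},\qquad C(Q)=\{y\in G:a_t(y)>-3\delta\text{ for all }t\in Q\}.$$

**Lemma 4.1.** There are finite sets $T_1,\dots,T_n\subset[0,1/(4n)]$, depending only on $n$ and $\beta$, with the following property. Let $g:Y\to R^{n+1}$ satisfy (G1), and let $\rho',\delta>0$. Suppose that an $(n-1)$-cycle $b_t$ in $Y[C(\{t\})]$ is given for each $t\in T=\prod T_j$. Then one of the $b_t$ is homologous in $Y[G]$ to a cycle in $Y[C(Q)]$, for some box $Q$ whose $j$th side has distinct endpoints in $T_j$ for every $j$.

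**Proof.** Only the vertices of $Q$ matter in the definition of $C(Q)$. Thus any set $C(Q)\cup C(Q')$ is a union of $4n$ polyhedra with at most $2^n+1$ faces. By (1), the group $H_{n-1}(Y[C(Q)\cup C(Q')])$ has at most $l$ elements, where $l$ depends only on $n$ and $\beta$. Choose the sets $T_j$ successively so that
$$\#T_j>l\prod_{i<j}(\#T_i)^2 .$$

Call a box $Q$ *occupied* if $Y[C(Q)]$ contains a cycle homologous in $Y[G]$ to one of the $b_t$. We prove the following by induction on $j$. For any $t_i\in T_i$, $i>j$, there is an occupied box
$$I_1\times\dots\times I_j\times\{t_{j+1}\}\times\dots\times\{t_n\}$$
in which each $I_i$ has distinct endpoints in $T_i$. The case $j=0$ is the hypothesis, and the case $j=n$ is the lemma.

Fix $t_{j+1},\dots,t_n$. For each $s\in T_j$, apply the statement for $j-1$ with $t_j=s$. Some $l+1$ values $s_0<\dots<s_l$ give the same intervals $I_1,\dots,I_{j-1}$. For these values, denote the occupied boxes by $Q_s$ and their cycles by $c_s$, and put $C_s=C(Q_s)$.

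We have $C_s=\{y\in G:f(y)+sv_j>0\}$, with $f$ independent of $s$. Therefore,
$$C_s\cap C_{s''}\subset C_{s'}\subset C_s\cup C_{s''}\qquad(s\le s'\le s'').\tag{2}$$
All $l+1$ cycles thus lie in $Y[C_{s_0}\cup C_{s_l}]$. Two of them, say $c_s$ and $c_{s'}$ with $s<s'$, are homologous there.

Put $U=C_{s_0}\cup C_s$ and $U'=C_{s'}\cup C_{s_l}$. By (2),
$$U\cup U'=C_{s_0}\cup C_{s_l},\qquad U\cap U'=C_s\cap C_{s'}.$$
The Mayer–Vietoris sequence of $Y[U]$ and $Y[U']$ gives a cycle in $Y[C_s\cap C_{s'}]$ homologous to $c_s$ in $Y[U]\subset Y[G]$. Finally, $C_s\cap C_{s'}=C(Q)$, where $Q$ is obtained from $Q_s$ by replacing its $j$th side with $[s,s']$. Hence $Q$ is occupied. ∎

**Lemma 4.2.** Let $k\ge2$, $\beta$, and $d\ge0$ be given. There are $\rho,\sigma>0$ and a finite family $\mathcal D$ of simplices in $[-1,1]^d$, each with at most $k$ vertices, with the following property. If $g:Y\to R^d$ is of class $(k,\beta)$ and every member of $\mathcal D$ has a $\sigma$-lift, then $g$ is $\rho$-essential.

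**Proof.** We use induction on $d$, for all $\beta$ at once. If $d\le k-1$, take one $d$-simplex $\Delta$ with $0$ in its interior, and choose $\sigma=\rho$ so that $\partial\Delta\subset E_{2\rho}$. A $\sigma$-lift of $\Delta$ represents an essential class, by the linear homotopy.

Now let $d=n+1\ge k$.

*Choice of the data.* Let $\rho'\le1$, $\sigma'$, and $\mathcal D'$ be the data for dimension $n$ and the function $\beta'(r)=\beta(r+2)$. Take the sets $T_j$ of Lemma 4.1, and let $\gamma$ be the least distance between two distinct points of the same $T_j$. Put
$$\delta=\gamma\rho'/8,\qquad\sigma=\min(\sigma',\delta/2),\qquad\rho=\delta/5 .$$
Let $\mathcal D$ consist of the simplices
$$\{(v,-2\delta-t\cdot v):v\in\Delta'\},\qquad\Delta'\in\mathcal D',\ t\in T,\tag{3}$$
and of their images under all signed permutations of the coordinates. They lie in $[-1,1]^d$, because
$$|t\cdot v|\le|v|/4\qquad\text{for }t\in[0,1/(4n)]^n.\tag{4}$$

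Let $g$ satisfy the hypotheses. These are invariant under signed permutations. We may therefore assume the following normalization: if $g(Y_*)$ meets $E_{\delta/2}$, then it contains a point $y=(v,z)$ with $z=|y|>\delta/2$.

*Chains passing below the origin.* For $t\in T$, let $A_t=\{y:-3\delta<a_t(y)<-\delta\}$. The map $v\circ g:Y[A_t]\to R^n$ is of class $(k,\beta')$. By (4), the lifts of the simplices (3) lie in $Y[A_t]$, and they give $\sigma'$-lifts of the members of $\mathcal D'$. By induction, there is an $n$-chain $w_t$ in $Y[A_t]$ whose boundary $b_t$ lies in $Y[A_t\cap G]$ and satisfies
$$g_*[b_t]\ne0\quad\text{in }H_{n-1}(\{y:v\ne0\}).\tag{5}$$

*Moving one boundary above the origin.* Since $A_t\cap G\subset C(\{t\})$, Lemma 4.1 applies. It gives a point $t\in T$, a box $Q$ with sides of length at least $\gamma$, and an $n$-chain $w$ in $Y[G]$ such that
$$b=b_t+\partial w=\partial(w_t+w)$$
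lies in $Y[C(Q)]$. Let $t^*$ be the center of $Q$. For $y\in C(Q)$,
$$a_{t^*}(y)\ge\min_{\tau\in Q}a_\tau(y)+\gamma|v|/2>-3\delta+4\delta=\delta .$$
Hence $b$ lies in $Y[V]$, where $V$ is the half-space $\{y:a_{t^*}(y)>\delta/4\}$. By (4),
$$A_t\cup G\subset E_{\delta/2},\qquad V\subset E_\rho.\tag{6}$$

*The cycle $b$ bounds in $Y[V]$.* If $n-1\ge k-1$, this follows from (G1). If $Y[V]$ meets $Y_*$, it follows from (G2), since $b$ is a boundary in $Y$ and hence a reduced cycle.

In the remaining case, $n-1=k-2$ and $Y[V]$ misses $Y_*$. Every point with $z=|y|>\delta/2$ belongs to $V$, by (4). The normalization therefore shows that $g(Y_*)$ misses $E_{\delta/2}$. By (6), the map $\theta$ is defined on the support of $w_t+w$. Thus $\theta_*[b]=0$, and (G3) proves the assertion.

*Conclusion.* Write $b=\partial w'$ with $w'$ in $Y[V]$. Then $c=w_t+w+w'$ is an $n$-cycle in $Y[E_\rho]$. Cover $R^d\setminus0$ by
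$$U^-=R^d\setminus\{v=0,\ z\ge0\},\qquad U^+=R^d\setminus\{v=0,\ z\le0\}.$$
We have $A_t\subset U^-$ and $G\cup V\subset U^+$. The connecting homomorphism of this cover consequently sends $g_*[c]$ to the class (5). So $g_*[c]\ne0$ in $H_n(R^d\setminus0)$.

Since $n\ge k-1$, condition (G1) gives $H_n(Y)=0$. Any chain in $Y$ bounded by $c$ represents an essential class. ∎

## 5. Proof of Theorems 2.1 and 2.2

We first show that an admissible pair has a homological substitute for approximations of all orders, valid at all small scales. Let $B$ be the open unit ball of $X$.

**Lemma 5.1.** Let $(S,\Omega)$ be admissible, and let $D\subset\Omega$ be a simplex of any dimension $d$. Let $\pi:X\to R^d$ be a continuous affine map with $0\in\operatorname{int}\pi(D)$. There is a $\rho>0$ such that, for every $\eta>0$, the restriction of $\pi$ to
$$S(\epsilon,\eta)=\{u\in D+\eta B:\epsilon u\in S\}$$
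is $\rho$-essential for all sufficiently small $\epsilon>0$.

**Proof.** Put $k=q+3$ or $k=N$, according to the case. After multiplying $\pi$ by a constant, assume that $\pi(D)\supset[-1,1]^d$. Let $U=D+(\eta/2)B$, which is the convex hull of $d+1$ open balls. For an open interval $J\subset(0,1)$, define
$$Y_J=\{(s,u)\in J\times U:su\in S\},\qquad g(s,u)=\pi(u).$$

We claim that $g$ is of class $(k,\beta)$, with $\beta$ independent of $\eta$ and $J$. Let $P$ have $r$ faces, and put $U'=U\cap\pi^{-1}(P)$. The map $(s,u)\mapsto(s,su)$ takes $J\times U'$ homeomorphically onto an open convex set. By Lemma 3.2, the surjection
$$Y_J[P]\to S\cap JU',\qquad(s,u)\mapsto su,$$
is a homotopy equivalence.

In case (b), the claim follows from Lemma 3.1, by pulling back $S_*$ and $\theta$. In case (a), let $J=(s_1,s_2)$. If $s_1>0$, then
$$JU'=\operatorname{co}(s_1U'\cup s_2U')\in\mathcal C_{d+r+2}.$$
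Definition 2.5 gives the bound $\beta(r)$ and the vanishing of homology in degrees $i\ge k-2$. Both properties pass to increasing unions of open sets, which covers $s_1=0$. The claim is proved.

Take $\rho_0,\sigma,\mathcal D$ from Lemma 4.2. They do not depend on $\eta$. Each member of $\mathcal D$ is the image under $\pi$ of a simplex in $D$ with at most $k$ vertices. Apply Definition 2.3 to that simplex, obtaining a scale $s$ and a map $\zeta$. For any prescribed $s_2\in(0,1)$, a small enough tolerance makes $x\mapsto(s,\zeta(x)/s)$ define a $\sigma$-lift into $Y_{(0,s_2)}$. Hence $g$ is $\rho_0$-essential on every $Y_{(0,s_2)}$.

Chains have compact support. We thus obtain essential classes on sets $Y_{J_\nu}$, $\nu=1,2,\dots$, where $\inf J_\nu>0$ and $\sup J_\nu\to0$. By (1), the group
$$H_d\big(Y_{(0,1)},\,Y_{(0,1)}[E_{\rho_0}]\big)$$
is finite. Passing to a subsequence, we may assume that all these classes have the same image in it.

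Let $0<\kappa<1$ and $0<\epsilon<\frac12\inf J_1$. The intervals $J'=((1-\kappa)\epsilon,1)$ and $J''=(0,(1+\kappa)\epsilon)$ cover $(0,1)$. The first contains $J_1$, and the second contains some $J_\nu$. The relative Mayer–Vietoris sequence therefore gives an essential class on $Y_{J'\cap J''}$.

Push this class forward by $(s,u)\mapsto su/\epsilon$. We have $|su/\epsilon-u|\le\kappa\sup_U|u|$. For a small enough $\kappa$, this map takes its values in $S(\epsilon,\eta)$ and changes $\pi$ by less than $\rho_0/2$. The linear homotopy proves the lemma with $\rho=\rho_0/2$. ∎

**Proof of Theorem 2.2(i).** Suppose that $\{\Omega_i\}$ is not separated. Let $O=\bigcap_{i\le0}\Omega_i$. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ and $h=(h_1,\dots,h_m)$ be formed from the functions in Definition 2.2. As in Ref. 1, we first show that
$$0\in\operatorname{int}h(O\cap\Omega_{m+1}).\tag{7}$$
For $m=0$, this means that $O\cap\Omega_{m+1}\ne\emptyset$.

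Lemmas 4.2 and 4.3 of Ref. 1 concern finitely many convex sets, all but one open, whose closures contain $0$. They state that such sets are separated if their intersection is empty. Otherwise, a continuous linear functional nonnegative on the intersection is a sum of continuous linear functionals nonnegative on the individual sets.

The first statement gives $O\cap\Omega_{m+1}\ne\emptyset$. If (7) failed, some $\sum\lambda_ih_i$ with $\lambda\ne0$ would be nonnegative on this set. Its decomposition, together with the functionals $-\lambda_ih_i$, would separate the family. This proves (7).

Choose a polytope $K\subset O\cap\Omega_{m+1}$ with $0\in\operatorname{int}h(K)$. Let $P_j$ be its projection on $X_j$, and let $P=\prod P_j\subset\Omega_{m+1}$. The kernel of $h$ meets both $K$ and the relative interior of $P$. On the segment joining two such points, there is a point $x=(x_j)\in O$ in the relative interior of $P$ with $h(x)=0$.

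Choose $m$ vectors, each parallel to one factor $P_j$, whose images under $h$ form a basis of $R^m$. Let $D_j\subset P_j$ be a small simplex with $x_j$ in its relative interior, whose direction space is spanned by the $d_j$ vectors chosen in $X_j$. We may assume that $D=\prod D_j\subset O$.

By the Hahn–Banach theorem, there are continuous affine maps $\pi_j:X_j\to R^{d_j}$ which vanish at $x_j$ and are bijective on the affine hull of $D_j$. Let $\pi:X\to R^m$ be their product. Then $h=\Lambda\pi$ on $D$ for an invertible matrix $\Lambda$.

Apply Lemma 5.1 to the factors $j\ge1$. For $j=0$, apply Definition 2.3 directly to $D_0$, which has at most $m+1$ vertices. This gives the conclusion of that lemma along a sequence of scales tending to zero. Hence there is a $\rho>0$ with the following property. For every $\eta>0$, there are arbitrarily small $\epsilon$ for which each $\pi_j$ is $\rho$-essential on $L_j(\epsilon,\eta)$. By taking the cross product of essential classes, we see that $\pi$ is then $\rho$-essential on
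$$Y=\prod_{j=0}^pL_j(\epsilon,\eta).$$

The set $D$ is compact. By (A2) and (A3), we may take $\eta$ and $\epsilon$ so small that, for all $u\in Y$,
$$\epsilon u\in S_i\quad(i\le0),\qquad|\psi(u)-\pi(u)|<\rho,$$
where $\psi(u)=\Lambda^{-1}\varphi(\epsilon u)/\epsilon$. The maps $\psi$ and $\pi$ are then homotopic as maps of pairs
$$\big(Y,\{u\in Y:|\pi(u)|>\rho\}\big)\to(R^m,R^m\setminus0).$$
So $\psi$ induces a nonzero homomorphism, and it must vanish at some $u\in Y$. The point $\epsilon u$ belongs to every $S_i$, contrary to (A1). ∎

Theorem 2.1 is the case $p=1$, $X_0=\{0\}$.

**Proof of Theorem 2.2(ii).** Work in $X^p$, with variables $x_1,\dots,x_p$. Impose the constraints $x_1\in S_i$ for $i\le m$, the scalar components of the equations $x_j-x_1=0$ for $j\ge2$, and the operator constraint $S_{m+1}\times\dots\times S_{m+p}$. These have no common solution, so part (i) applies.

The separating functionals have the forms
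$$\omega_i(x_1)\ \ (i\le m),\qquad\xi_j(x_j-x_1)\ \ (j\ge2),\qquad\sum_j\omega_{m+j}(x_j).$$
Each $\omega_i$ is nonnegative on $\Omega_i$; for $i>m$, this uses the fact that the closure of every factor contains $0$. Restriction to the diagonal gives $\sum\omega_i=0$. Also, $\xi_j=-\omega_{m+j}$ for $j\ge2$, so the $\omega_i$ cannot all vanish. ∎

## 6. Proof of Theorem 2.3

All norms are now Euclidean. In each example, $X$ has a real coordinate $t$, and we take $\mu=0$ and $S_0=\Omega_0=\{t>0\}$. The functionals $h_1,\dots,h_m$ are $m$ further coordinates. The set $\Omega_{m+1}$ contains every point with $t>0$ in the coordinate subspace of these $m+1$ variables.

Such a family is not separated. Indeed, separating functionals would satisfy $\omega_0=\lambda_0t$ with $\lambda_0\ge0$, and $\omega_i=\lambda_ih_i$ for $1\le i\le m$. Their sum would be nonpositive on $\Omega_{m+1}$, which forces every $\lambda_i$, and then $\omega_{m+1}$, to vanish.

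For $n\ge1$, let the unit vectors $e_0,\dots,e_n$ be the vertices of a regular simplex centered at $0$ in $R^n$. For some $c>0$,
$$\max_je_j\cdot y\ge c|y|\qquad(y\in R^n).\tag{8}$$
We shall also use the following observation. If $y$ is an $R^n$-valued coordinate, then a simplex with at most $n$ vertices has arbitrarily small translates, in the $y$-direction, on which $y\ne0$.

**Case (b).** Let $n=\min(m,N-1)$, and use coordinates $(t,y,u)\in R\times R^n\times R^{m-n}$. Put
$$S_{m+1}=\bigcup_{j=0}^n\{e_j\cdot y\ge t^2\},\qquad\Omega_{m+1}=X.$$
This is a union of at most $N$ closed convex sets. If $y\ne0$ on a simplex $\Delta$, then (8) gives $\epsilon\Delta\subset S_{m+1}$ for small $\epsilon$. Hence $X$ is an $n$-convex approximation. The $m$ equations $y=0$, $u=0$ have no solution in $S_{m+1}$ with $t>0$.

**Case (a).** For $m=1$, use the preceding example with $n=1$, whose index is $0$ by Lemma 3.1. Otherwise, let $n=\min(m,q+2)\ge2$. Put
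$$\Gamma_j=\{y:e_j\cdot y>\kappa|y|\},\qquad f_j(y)=|y|^2-(e_j\cdot y)^2.$$
By (8), we may fix $\kappa\in(0,1)$ so close to $1$ that every open half-space bounded by a hyperplane through $0$ contains one of the cones $\Gamma_j$. Let $b_0,\dots,b_n$ be a basis of $R^{n+1}$, and define
$$\Sigma_j=\{(y,f_j(y)b_j):y\notin\Gamma_j\},\qquad\Sigma=\bigcup_j\Sigma_j .$$
No two of the $e_j$ are parallel, so any two of these sheets meet only at the origin. With coordinates $(t,y,u,z)\in R\times R^n\times R^{m-n}\times R^{n+1}$, put
$$S_{m+1}=\{(y,z)\in\Sigma\},\qquad\Omega_{m+1}=\{z=0\}.$$
The set $S_{m+1}$ is closed and semialgebraic.

*The order.* Take a simplex in $\Omega_{m+1}$ with at most $n$ vertices. After a small translation, its $y$-projection is a compact convex set missing $0$. It therefore misses some $\Gamma_j$. The map
$$(t,y,u,0)\mapsto(\epsilon t,\epsilon y,\epsilon u,\epsilon^2f_j(y)b_j)$$
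sends the translated simplex into $S_{m+1}$. Thus $\Omega_{m+1}$ is an $n$-convex approximation.

*The index.* We show that it is at most $n-2$. By Lemma 3.2, it suffices to consider $\Sigma\cap C$ with $C$ open, convex, and semialgebraic. This set is a disjoint union or a one-point union of the semialgebraic sets $\Sigma_j\cap C$. In positive degrees, its homology is the direct sum of theirs. Moreover, $\Sigma_j\cap C$ is homeomorphic to
$$A=\{y\notin\Gamma_j:(y,f_j(y)b_j)\in C\}\subset R^n.$$

Every point $y\notin A$ is the endpoint of a ray missing $A$. If $y\in\Gamma_j$, take the ray with direction $e_j$. Otherwise, note that $f_j$ is constant on the line $y+Re_j$. This line therefore lifts to a line, on which $C$ cuts out an interval not containing the lift of $y$. One of the directions $\pm e_j$ then works.

Any cycle in $A$ lies in a compact semialgebraic subset $K$. By the ray property, we can add the bounded components of $R^n\setminus K$ to $K$ without leaving $A$. The enlarged set has connected complement, so Alexander duality shows that it has no homology in degrees $i\ge n-1$. This proves the bound.

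*The equality constraints.* Choose paths $\gamma_j:[0,1]\to R^n$ in the unit sphere from $e_0$ to $e_j$. On $S_{m+1}\cap\{t\ne0\}$, define
$$\nu=\gamma_j\big(\min(1,|y|/t^2)\big)\qquad\text{when }(y,z)\in\Sigma_j .$$
The definitions agree where the sheets meet. By Tietze's theorem, $\nu$ extends to a continuous map from $\{t\ne0\}$ into the closed unit ball.

Put $\varphi=y-t^2\nu$ for $t\ne0$ and $\varphi=y$ for $t=0$. Then $\varphi$ is continuous, and $|\varphi-y|\le t^2$. Let $S_1,\dots,S_m$ be the zero sets of the components of $(\varphi,u)$. The zero sets of the components of $(y,u)$ are tangent approximations to them.

Suppose that $\varphi=0$ at a point with $t>0$ and $(y,z)\in\Sigma_j$. Then $|y|=t^2$, so $\nu=e_j$ and $y=t^2e_j\in\Gamma_j$. This contradicts the definition of $\Sigma_j$, and (A1) follows.

**Case (c).** Use coordinates $(t,y)\in R\times R^m$, the equations $y=0$, and $\Omega_{m+1}=\{t>0\}$. Consider the simplices in $\{t>0,\ y\ne0\}$ with at most $m$ vertices, all rational. Let $\Delta_1,\Delta_2,\dots$ list each of them infinitely often.

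Choose $\epsilon_j\downarrow0$ so fast that the sets $\epsilon_j\Delta_j$ converge to $0$ and have disjoint projections on the $t$-axis. Put
$$S_{m+1}=\{0\}\cup\bigcup_j\epsilon_j\Delta_j .$$
This set is closed, and (A1) holds. Every simplex in $\Omega_{m+1}$ with at most $m$ vertices can be approximated vertex by vertex by the $\Delta_j$, so $\Omega_{m+1}$ is an $m$-convex approximation. The path components of every convex section of $S_{m+1}$ are convex. Hence the index is $0$. ∎

**Remark 6.1.** The hypotheses of Theorem 2.1 do not imply those of Ref. 1. For $x=(t,y_1,y_2)\in R^3$, let
$$Q=\{|y|\le t\},\qquad K=\{|y|\le t/2\},\qquad Q_\pm=Q\cap\{\pm y_2\ge-0.9\,t\}.$$
Let $S$ be the union of the closed convex sets
$$A_\pm=\{(x,z):x\in Q_\pm,\ \pm z\ge\operatorname{dist}(x,K)^2\}.$$

A segment in $Q$ contained in neither $Q_+$ nor $Q_-$ satisfies $|y_1|\le t/2$ throughout. It therefore crosses $y_2=0$ inside $K$, where its approximation can pass from $A_+$ to $A_-$. So $Q\times\{0\}$ is a 2-convex approximation to $S$, and Theorem 2.1 applies for every $m$.

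It is not a 3-convex approximation. The broken line through $(1,0,1)$, $(1,1,0)$, $(1,0,-1)$ lies in one triangle and misses $K$. A close approximation of it in $S$ would have to meet $A_+\cap A_-=K\times\{0\}$, which is impossible.

## 7. Abstract Maximum Principle

Consider the problem of Ref. 1: minimize $\varphi_0(x)$ over $x\in L\subset X$, subject to $\varphi_i(x)\le0$ for $-\mu\le i<0$ and $\varphi_i(x)=0$ for $1\le i\le m$. Let $\hat x$ be a solution. Assume that the $\varphi_i$ are continuous and that
$$\varphi_i(\hat x+x)=\varphi_i(\hat x)+h_i(x)+o(|x|),$$
where the $h_i$ are continuous, convex for $i\le0$, and linear for $i\ge1$.

**Abstract Maximum Principle.** Suppose that $(L-\hat x,M)$ is admissible or, more generally, is a product as in Theorem 2.2(i). Then there is a nonzero vector $\lambda=(\lambda_{-\mu},\dots,\lambda_m)$ such that:

(i) $\sum\lambda_ih_i(x)\le0$ for $x\in M$;

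(ii) $\lambda_i\le0$ for $i\le0$;

(iii) $\lambda_i\varphi_i(\hat x)=0$ for $i<0$.

**Proof.** The deduction from separation follows Section 6 of Ref. 1. Give the inactive inequalities zero multipliers and discard them. Let $B'$ be a ball about $0$ such that they hold on $\hat x+B'$.

If some remaining $h_i$ is nonnegative on all of $X$, take $\lambda_i=-1$ and the other multipliers zero. Otherwise, for $i\le0$, the set $\Omega_i=\{h_i<0\}$ is an interior convex approximation to
$$S_i=\{x\in B':\varphi_i(\hat x+x)<\varphi_i(\hat x)\}.$$
For $1\le i\le m$, the kernel $\Omega_i$ of $h_i$ is a tangent approximation to $S_i=\{x:\varphi_i(\hat x+x)=0\}$. Put $S_{m+1}=L-\hat x$ and $\Omega_{m+1}=M$. Optimality gives (A1), so Theorem 2.2(i) supplies separating functionals $\omega_i$.

For $1\le i\le m$, we have $\omega_i=\lambda_ih_i$. For $i\le0$, the multiplier theorem for one convex inequality with a Slater point gives $\lambda_i\le0$ such that $\lambda_ih_i\le\omega_i$ on $X$. Hence $\sum\lambda_ih_i\le-\omega_{m+1}\le0$ on $M$. If $\lambda$ were zero, every $\omega_i$ would vanish. ∎

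In a control problem, one may take $L_0$ to be the set of trajectories and $L_1$ a semialgebraic target, linked by equality constraints at the final time. The trajectories are then treated as in Ref. 1. If the target has index at most $q$, it needs only a $(q+3)$-convex approximation, whatever the dimension of the state space.
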